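\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rek}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand\be{\begin{equation}}
\newcommand\ee{\end{equation}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\Disc}{{\rm Disc}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ov}{\overline}

\begin{document}

\title{Iterated Differences of Order Statistics and Benford's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $B>1$ be a base and let $X_1,\dots,X_N$ be independent with a common density $f$. In small bases the differences between adjacent order statistics are known to be close to Benford's Law, but in general they do not converge to it. We show that the discrepancy disappears when the operation is repeated. Sort the differences, take differences again, and continue for $k$ rounds. As $N\to\infty$ with $k$ fixed, the distribution of digits is almost surely within $\delta_k$ of Benford's Law, where $\delta_k\le C_Bk^{-1/104}$ and $\delta_k+\cdots+\delta_{2k}\le C_B$. The density is arbitrary, and $C_B$ depends only on the base. The sizes are universal too: letting $N\to\infty$ and then $k\to\infty$, the rescaled $k$th roots of the differences follow a Pareto law. If only mantissas are kept after each round, the limiting error is at most $C_B|\Gamma(2+2\pi i/\log B)|^k$. Hence Benford's Law is the only absolutely continuous law of mantissas that one round reproduces up to scale. The proofs rest on an exact entropy identity for differences of order statistics and a Hopf--Lax formula for their quantiles.
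\end{abstract}

\maketitle

\section{Introduction}

In many collections of numbers the leading digit $d$ appears with frequency close to $\log_{10}(1+1/d)$. This bias, noticed by Newcomb and documented by Benford, is called Benford's Law; see \cite{BH} for a survey. To state it in a base $B>1$, write $x>0$ as $M_B(x)B^j$ with $j\in\Z$ and mantissa $M_B(x)\in[1,B)$. A positive random variable $Z$ is \textbf{Benford base $B$} if $\Prob(M_B(Z)\le s)=\log_Bs$ for $s\in[1,B]$, or equivalently if $\log_BZ$ is uniform modulo $1$.

An auditor who tests data against this law needs a reason to believe that honest data would obey it. Miller and Nigrini \cite{MN} found a way around this difficulty: sort the data, and examine the differences between neighbors. For a large sample from a smooth density these differences are locally exponential, and the exponential distribution is within about $.03$ of Benford's Law base $10$ \cite{EL}. This is the basis of the second-order test of \cite{NM}. The error, however, does not go away as the sample grows, and it depends on the unknown density. Miller and Nigrini asked when the contributions of different parts of the sample cancel to give Benford's Law exactly. They gave a sufficient condition, and showed that it fails for the Pareto distribution.

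We prove that the cancellation they sought takes place for \emph{every} density, in the limit, if their operation is repeated. Moreover, the number of rounds needed for a given accuracy does not depend on the density. The familiar limit theorems for powers and products (see \cite{BH}, and \cite{Mo} for the use of such transformations in testing) have no such uniformity, since the density may be concentrated near $1$.

For one round, the convergence of the differences to a mixture of exponentials is classical; see \cite{BW,Py}. Two other lines of work suggest a link between repeated differencing and the measure $dx/x$. For a fixed number of coordinates, sorting and differencing (keeping the minimum) is the map of Daniels and Parry \cite{Da,Par}, also known as Poincar\'e's algorithm \cite{No}; it preserves $\prod dx_i/x_i$. Also, the spacings of a Poisson process of intensity $\theta\,dx/x$ form a Poisson process of the same intensity. This is the spacing lemma of Arratia, Barbour and Tavar\'e (see \cite[\S20]{Ar}). These results exhibit invariant measures. Our concern is convergence from arbitrary initial data, for large samples, and we know of no earlier result of this kind.

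\subsection{Definitions}

For a finite list $A$ of reals, let $\Delta A$ be the list of differences between adjacent entries after $A$ is sorted. Let $X_1,X_2,\dots$ be independent with density $f$. We call the $N-k$ entries of $\Delta^k(X_1,\dots,X_N)$ the \textbf{$k$th differences}; almost surely they are positive. We measure the distance of a list from Benford's Law by
\be
\Disc_B(A)\ =\ \sup_{1\le s\le B}\left|\frac{\#\{a\in A: M_B(a)\le s\}}{\#A}-\log_Bs\right|.
\ee

Throughout, $\zeta$ is a standard exponential variable and $U$ is uniform on $(0,1)$, each independent of everything else, and $\gamma=-\E\log\zeta$ is Euler's constant. Constants $C$ are absolute, constants $C_B$ depend only on $B$, and both may change from line to line.

\begin{defi}[The Differencing Map]
If $X$ has density $f$, let $Tf$ be the density of $\zeta/f(X)$:
\be
Tf(z)\ =\ \int f(x)^2e^{-zf(x)}\,dx,\qquad z>0.
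\ee
For $k\ge1$ let $Z_k$ have density $f_k=T^kf$. We write $g_k$, $G_k$ and $y_k$ for the density, distribution function and quantile function of $\log Z_k$. If $p_k$ is the density of $\log_BZ_k\bmod1$, we set $\delta_k(f)=\sup|p_k-1|$.
\end{defi}

\subsection{Results for Iterated Differences}

\begin{thm}[Benford Behavior of Iterated Differences]\label{thm:main}
Let $f$ be any probability density on $\R$ and let $B>1$. For each fixed $k\ge1$, almost surely
\be\label{eq:sample}
\limsup_{N\to\infty}\ \Disc_B\left(\Delta^k(X_1,\dots,X_N)\right)\ \le\ \delta_k(f).
\ee
With a constant independent of $f$ and $k$,
\be\label{eq:rates}
\delta_k(f)\ \le\ C_B\,k^{-1/104}\qquad\text{and}\qquad\sum_{j=k}^{2k}\delta_j(f)\ \le\ C_B.
\ee
\end{thm}

Thus the error tends to zero uniformly in $f$, and is $O(1/k)$ on average. The main step is to determine the sizes of the $k$th differences.

\begin{thm}[Hopf--Lax Formula and Pareto Behavior]\label{thm:size}
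There are absolute constants $C$ and $k_0$ such that, for every density $f$ and all $k\ge k_0$,
\be\label{eq:HL}
\int_0^1\left|y_{k+2}(u)-\log k!+\gamma k-\min_{u<w<1}\big(y_2(w)-k\log(w-u)\big)\right|du\ \le\ Ck^{51/52}.
\ee
Consequently, for every density $f$ and every $t\ge1$, almost surely
\be\label{eq:pareto}
\lim_{k\to\infty}\lim_{N\to\infty}\frac1N\,\#\left\{a\in\Delta^k(X_1,\dots,X_N):\ a^{1/k}>\frac{tk}{e^{1+\gamma}N}\right\}\ =\ \frac1t.
\ee
\end{thm}

The $k$th differences therefore spread over a number of orders of magnitude proportional to $k$. If we discard the magnitudes after each round, we obtain a much better rate.

\begin{thm}[Benford Behavior of Iterated Differences of Mantissas]\label{thm:mant}
Let $f$ be any density. Put $A_1=M_B(\Delta(X_1,\dots,X_N))$ and $A_{k+1}=M_B(\Delta A_k)$, with $M_B$ applied to each entry. For each fixed $k$, almost surely
\be
\limsup_{N\to\infty}\ \Disc_B(A_k)\ \le\ C_B\,\rho_B^k,\qquad \rho_B=\left|\Gamma\left(2+\frac{2\pi i}{\log B}\right)\right|<1.
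\ee
Moreover, suppose $X$ has a density $f$ on $[1,B)$. Then $M_B(c\,\zeta/f(X))$ has the law of $X$ for some $c>0$ if and only if $X$ is Benford base $B$.
\end{thm}

In base $10$ we have $\rho_{10}\approx0.1655$. The last assertion is a characterization of Benford's Law, to be set beside those by scale invariance \cite{BH} and sum invariance \cite{Al}.

\begin{rek}
In all three theorems $N\to\infty$ before $k$ does, and the sample size needed depends on $f$ and $k$. We have not tried to optimize the exponents $1/104$ and $51/52$. We do not prove that $\delta_k=O(1/k)$ for every $k$, nor a matching lower bound. For bounded $f$ the limit in $k$ is needed, as $\delta_k(f)>0$ for all $k\ge2$ (Remark \ref{rek:never}).
\end{rek}

\begin{rek}
The existence of a density cannot be weakened to the absence of atoms. Let $v_0=1$, let $v_{j+1}$ be $2v_j$ or $2v_j+1$ according to a fair coin, and let $X=\sum_j10^{-v_j^2}$. Adjacent pairs in a sorted sample branch at distinct vertices $v$, and their differences are $10^{-4v^2}(1+O(10^{-4v}))$. Each further round preserves this form, with a larger implied constant. So for every $k$, all but $o(N)$ of the mantissas are within $o(1)$ of $1$ or $10$.
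\end{rek}

We briefly describe the method. One round moves the logarithm $y$ of an entry to $y-\log g_k(y)+\log\zeta$. The random term smooths the density, but the nonlinear term can sharpen it again. On large scales the motion resembles the conservation law $\partial_kg=\partial_y(g\log g+\gamma g)$, which forms shocks. We show that the entropy of $\log Z_k$ never decreases, and that its increments control the deviation from Benford's Law. These increments are also the second differences in $k$ of $\E\log Z_k$. Since the minimum in \eqref{eq:HL} is concave in $k$, they must be small.

The hard part of \eqref{eq:HL} is to exclude expansion shocks using only one entropy. For exact weak solutions of convex conservation laws this was done by Panov \cite{Pan} and by De Lellis, Otto and Westdickenberg \cite{DOW}; see also \cite{LO,CC}. Those theorems do not apply to $T$, but we borrow from \cite{DOW} the idea of testing the entropy inequality against a function of the distance to a barrier.

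In \S\ref{sec:one} we analyze a single round. We prove Theorem \ref{thm:size} in \S\ref{sec:size}, and Theorems \ref{thm:main} and \ref{thm:mant} in \S\ref{sec:main}. A Fourier computation and the barrier argument are given in Appendices \ref{app:fourier} and \ref{app:barrier}.

\section{One Round of Differences}\label{sec:one}

\subsection{From samples to densities}

As $\int_0^\infty|\partial_q(q^2e^{-zq})|\,dz=\E|2-\zeta|\le2$, we have
\be\label{eq:lip}
\|Tf-T\tilde f\|_1\ \le\ 2\|f-\tilde f\|_1.
\ee

\begin{lem}\label{lem:lln}
Fix $k\ge1$ and Borel sets $S_N$. Almost surely
\[
\frac1N\,\#\{a\in\Delta^k(X_1,\dots,X_N):N^ka\in S_N\}-\Prob(Z_k\in S_N)\ \longrightarrow\ 0.
\]
\end{lem}

\begin{proof}
Define the distance between two unordered lists to be the number of insertions and deletions needed to turn one into the other. The map $\Delta$ multiplies distances by at most $3$. Say that random lists $A^{(N)}$ \emph{follow} $f$ if they can be coupled with samples of size $N$ from $f$ at expected distance $o(N)$. We claim that $N\Delta A^{(N)}$ then follows $Tf$.

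Samples from $f$ and $\tilde f$ can be coupled at expected distance at most $N\|f-\tilde f\|_1$. By \eqref{eq:lip}, it is thus enough to treat a sample from a step function $f=\sum_ic_i1_{I_i}$, with $c_i>0$ and finitely many disjoint intervals $I_i$. At an expected cost $O(\sqrt N)$, replace the sample by a Poisson process of intensity $Nf$. Its points in $I_i$ are generated by independent gaps $\zeta_{ij}/(Nc_i)$, and their number differs from $Nc_i|I_i|$ by $O(\sqrt N)$ in mean. So $N$ times the list of differences is within expected distance $O(\sqrt N)$ of the list of all $\zeta_{ij}/c_i$ with $j\le Nc_i|I_i|$. The same is true of a sample from the mixture $Tf$, which proves the claim.

By induction the expression in the lemma has mean tending to $0$. Changing one $X_i$ changes the count by at most $2\cdot3^k$. The bounded differences inequality \cite{Mc} and the Borel--Cantelli lemma finish the proof.
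\end{proof}

\subsection{Regularity}

Call a positive function $g$ on $\R$ \textbf{regular} if $\log g$ is $1$-Lipschitz. In that case
\be\label{eq:unit}
g(y)\ \le\ 2\int_y^{y+1}g\qquad\text{and}\qquad g(y)\ \le\ 2\int_{y-1}^{y}g.
\ee

\begin{lem}\label{lem:reg}
For every density $f$, we have $g_k\le1$ for $k\ge1$, and $g_k$ is regular for $k\ge2$.
\end{lem}

\begin{proof}
The first claim holds because the density of $\log\zeta$ is at most $1$. Let $k\ge2$. As a mixture of decaying exponentials, $f_{k-1}$ is log-convex and decreases to $0$. The density $\pi(q)$ of $f_{k-1}(Z_{k-1})$ equals $f_{k-1}/|f_{k-1}'|$ evaluated at $f_{k-1}^{-1}(q)$ when $q<f_{k-1}(0+)$, and vanishes for larger $q$. So $\pi$ is non-increasing, and
\[
z^2f_k(z)\ =\ \int_0^\infty te^{-t}\pi(t/z)\,dt
\]
is non-decreasing. Since $f_k$ is decreasing and $g_k(y)=e^yf_k(e^y)$, the result follows.
\end{proof}

\begin{rek}\label{rek:never}
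If $f$ is bounded and $k\ge2$, then $f_{k-1}$ and $f_{k-1}'$ are bounded, so $\pi$ has a jump. The density of $-\log f_{k-1}(Z_{k-1})$ modulo $\log B$ is $e^{-y}\sum_jB^{-j}\pi(B^{-j}e^{-y})$. All terms of the sum are non-decreasing in $y$, so the jump is not cancelled and this density is not constant. The characteristic function $\Gamma(1+i\xi)$ of $\log\zeta$ has no zeros, and therefore $\delta_k(f)>0$.
\end{rek}

\subsection{The entropy identity}

Let $g$ be regular and integrable, and let $Y$ be distributed according to $g(y)\,dy$. We allow any total mass, so $\E$ applied to a function of $Y$ means integration against this measure. Let $g^+$ be the density of
\be
Y^+\ =\ Y-\log g(Y)+\log\zeta,
\ee
so that $g_{k+1}=g_k^+$. Let $V$ be the conditional distribution function of $Y$ given $Y^+$, evaluated at $Y$. Then \emph{$V$ is uniform on $(0,1)$ and independent of $Y^+$}.

Let $\zeta_2$ be an independent variable with density $te^{-t}$, so that $\zeta_2U$ is standard exponential. For fixed $y$ put
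\be
\Theta_y=\frac{U\,g(y)}{g(y+\log U)},\qquad \Lambda_y(t)=e^t\,\E\left[t\,\Theta_y^{-2}e^{-t/\Theta_y}\right],\qquad K(y)=-\E\log\Lambda_y(\zeta).
\ee
Regularity gives $U^2\le\Theta_y\le1$. The function $\Lambda_y$ is the likelihood ratio of $\zeta_2\Theta_y$ with respect to $\zeta$, so $\E\Lambda_y(\zeta)=1$ and $K(y)\ge0$ is a relative entropy. It compares the gap at $e^y$ with a size-biased choice among the gaps to its left. Size-biasing also underlies the proof of the spacing lemma in \cite{Ar}.

\begin{lem}\label{lem:ent}
With this notation,
\be\label{eq:key}
V\,g^+(Y^+)\ =\ g(Y)\,e^{-\zeta}\,\Lambda_Y(\zeta).
\ee
For all $y$ and $t$,
\be\label{eq:Lambda}
|\log\Lambda_y(t)|\le1+3t+|\log t|,\qquad K(y)\le C,\qquad\E|\log\Lambda_y(\zeta)|\le C\sqrt{K(y)}.
\ee
Finally, there is a $C^1$ function $\tilde g$ with $g/e\le\tilde g\le eg$ and
\be\label{eq:coer}
|g-\tilde g|+|\tilde g'|\ \le\ Cg\sqrt K.
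\ee
\end{lem}

\begin{proof}
Write $f(x)=g(\log x)/x$, $x=e^Y$ and $z=e^{Y^+}=\zeta/f(x)$. By the definition of $V$,
\[
Vg^+(Y^+)\ =\ z\int_0^xf(x')^2e^{-zf(x')}\,dx'.
\]
Substituting $x'=Ux$ and noting that $\Theta_Y=f(x)/f(Ux)$ gives \eqref{eq:key}.

Since $s^2e^{-s}\le1$ for $s>0$, and $\Theta_y\in[1/4,1]$ when $U\ge1/2$, we have $te^{-4t}/2\le e^{-t}\Lambda_y(t)\le1/t$. This gives the first two bounds in \eqref{eq:Lambda}. Write $\Lambda=\Lambda_y(\zeta)$. By Pinsker's inequality,
\[
\E|\log\Lambda|\ =\ K+2\E(\log\Lambda)_+\ \le\ K+\E|\Lambda-1|\ \le\ K+\sqrt{2K},
\]
which gives the third.

Define $\log\tilde g(y)=\int_0^\infty e^{-h}\log g(y-h)\,dh$ and $w=\log(g/\tilde g)$. Then $|w|\le1$ and $(\log\tilde g)'=w$. Also
\[
w(y)\ =\ \E\log(\zeta_2\Theta_y)-\E\log(\zeta_2U)\ =\ \E[(\Lambda-1)\log\zeta].
\]
Now $\E(\sqrt\Lambda-1)^2=2\E(1-\sqrt\Lambda)\le K$, while $\E[(\sqrt\Lambda+1)^2\log^2\zeta]\le C$ because $U^2\le\Theta_y\le1$. Cauchy--Schwarz gives $|w|\le C\sqrt K$, and \eqref{eq:coer} follows.
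\end{proof}

A \textbf{regular orbit} is a sequence $g_0,g_1,\dots$ of regular probability densities, bounded by $1$, with $g_{s+1}=g_s^+$ and $\int|y|g_0(y)\,dy<\infty$. We keep the notation $Z_s,f_s,G_s,y_s,\delta_s$ for such an orbit. If $f$ is a step function, then by Lemma \ref{lem:reg} its densities $g_2,g_3,\dots$ form a regular orbit after renumbering. Put
\[
\mu_s=\int y\,g_s(y)\,dy,\qquad H_s=-\int g_s\log g_s,\qquad D_s=\int g_sK_s,
\]
where $K_s$ is the function $K$ attached to $g_s$. A bounded density with a first moment has finite entropy, so by induction all these quantities are finite. Take expectations in the definition of $Y^+$ and in the logarithm of \eqref{eq:key}. Since $\E\log V=-1=-\E\zeta$, we find
\be\label{eq:H}
\mu_{s+1}-\mu_s\ =\ H_s-\gamma,\qquad H_{s+1}-H_s\ =\ D_s\ \in\ [0,C].
\ee

\section{Proof of Theorem \ref{thm:size}}\label{sec:size}

For a regular orbit define
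\be\label{eq:P}
P_k(u)\ =\ \log k!-\gamma k+\min_{u<w<1}\big(y_0(w)-k\log(w-u)\big).
\ee
We bound $y_k-P_k$ from above at every point, and from below in mean.

\subsection{The upper bound}

\begin{lem}\label{lem:upper}
For a regular orbit, $y_k(u)\le P_k(u)+C\log k$ for all $k\ge2$ and $u\in(0,1)$.
\end{lem}

\begin{proof}
Fix $w\in(u,1)$. For a positive variable $Z$ with quantile function $Q$, let $I_0(Z)=Q(w)$, and for integers $p\ge1$ let
\[
I_p(Z)\ =\ \int_0^\infty\big(w-\Prob(Z\le x)\big)_+^p\,dx\ =\ p\int_0^w(w-v)^{p-1}Q(v)\,dv.
\]
Condition on $\zeta$ and apply Minkowski's inequality to the first expression. This gives $I_p(\zeta Z)\le(\E\zeta^{1/p})^pI_p(Z)$.

Let $Q_s=e^{y_s}$. Since $f_s$ is non-increasing, the quantile function of $1/f_s(Z_s)$ is $Q_s'$. As $Q_s(0+)=0$, integration by parts in the second expression gives $I_p(1/f_s(Z_s))=pI_{p-1}(Z_s)$. Thus $I_p(Z_p)\le p\,\Gamma(1+1/p)^pI_{p-1}(Z_{p-1})$, and
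\[
(w-u)^kQ_k(u)\ \le\ I_k(Z_k)\ \le\ k!\,Q_0(w)\prod_{p=1}^k\Gamma(1+1/p)^p.
\]
It remains to note that $p\log\Gamma(1+1/p)=-\gamma+O(1/p)$.
\end{proof}

\subsection{The lower bound}

If we translate by $\gamma$ after each round, the points of the constant density $1$ have no drift. The next lemma says that an antiderivative of a solution cannot catch up with a line of slope $1$ that rises slowly. We prove it in Appendix \ref{app:barrier}.

\begin{lem}\label{lem:barrier}
Given $C_0$, the following holds for all sufficiently large $\kappa$. Let $L=\lfloor\kappa^{20}\rfloor$, and let $g_0,\dots,g_L$ be regular integrable functions with $g_{i+1}(x)=g_i^+(x-\gamma)$. Let $F_i$ be antiderivatives of the $g_i$ with a common limit at $-\infty$. Suppose that for each $i$
\begin{align}
g_i(x)\ &\le\ \kappa^{260}\exp(|x|/\kappa^{25})&&\text{for all }x,\label{eq:hyp1}\\
F_i(x)\ &\le\ x+C_0-(L-i)/\kappa&&\text{for }|x|\le3\kappa^{25}.\label{eq:hyp2}
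\end{align}
Then $F_L(0)<0$.
\end{lem}

\begin{prop}\label{prop:lower}
For a regular orbit and $k\ge k_0$, we have $\int_0^1P_k(u)\,du\le\mu_k+Ck^{51/52}$.
\end{prop}

\begin{proof}
Let $\kappa=k^{1/52}$, $n=\lceil\kappa^{50}\rceil$ and $L=\lfloor\kappa^{20}\rfloor$. For $u\in(0,1)$ and $0\le s\le k-n$ put
\[
b_s=\min_{u<w<1}\big(y_s(w)-(k-s)\log(w-u)\big),\qquad h_s=b_s+\log(k-s)!-\gamma(k-s).
\]
The minimum is attained, since the expression tends to $+\infty$ at both ends. We have $h_0=P_k(u)$, and we shall show that $h_s$ decreases very little. By definition,
\be\label{eq:cone}
G_s(y)-u\ \le\ \exp\big((y-b_s)/(k-s)\big)\qquad\text{for all }y.
\ee
Since $\Prob(\zeta\le t)\le t$, for all $y'$ and $z$ we also have
\be\label{eq:crude}
G_{s+1}(z)\ \le\ G_s(y')+\int_{y'}^\infty g_s(y)^2e^{z-y}\,dy.
\ee

\emph{Step 1: a crude bound for every $u$.} We claim that
\be\label{eq:step1}
h_{s+1}\ \ge\ h_s-C\log k.
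\ee
Let $m=k-s$ and $d\in(0,1-u)$. Put $y^\circ=b_s+m\log d-1$ and $y'=\max(y^\circ,y_s(u))$. By \eqref{eq:cone}, $G_s(y')\le u+d-d/(2m)$. By \eqref{eq:unit} and \eqref{eq:cone}, for $y\ge y'$ we have
\[
g_s(y)\ \le\ 2(G_s(y+1)-u)\ \le\ 2d\,e^{(y-y^\circ)/m}.
\]
So the integral in \eqref{eq:crude} is at most $8d^2e^{z-y^\circ}$. Taking $z=y^\circ-\log(16md)$ gives $G_{s+1}(z)\le u+d$. This says that
\[
y_{s+1}(u+d)-(m-1)\log d\ \ge\ b_s-1-\log(16m),
\]
which proves \eqref{eq:step1}.

\emph{Step 2: typical values of $u$.} Call $u$ typical if for all $0\le s\le k$
\[
\frac1{g_s(y_s(u))}\int e^{-|y-y_s(u)|/k}g_s(y)\,dy\ \le\ k^3.
\]
The left side has integral $2k$ over $u\in(0,1)$, so the atypical $u$ have measure at most $4/k$. For typical $u$, \eqref{eq:unit} gives
\be\label{eq:env}
g_s(y)\ \le\ 6k^3g_s(y_s(u))\,e^{|y-y_s(u)|/k}\qquad\text{for all }y.
\ee
Use this in \eqref{eq:crude} with $y'=y_s(u)-1$, for which $G_s(y')\le u-g_s(y_s(u))/2$. We obtain
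\be\label{eq:speed}
y_{s+1}(u)\ \ge\ y_s(u)-\log g_s(y_s(u))-C\log k.
\ee

\emph{Step 3: the barrier.} We claim that for typical $u$ and $L\le t\le k-n$,
\be\label{eq:step3}
h_t+t/\kappa\ >\ \min_{t-L\le s<t}\,(h_s+s/\kappa).
\ee
Suppose not. Let $m=k-t$, let $w$ attain the minimum defining $b_t$, and put $\theta=(w-u)/m$. For $0\le j\le L$ and $s=t-j$, change variables by
\[
y=y_t(w)+j(\log\theta+\gamma)+x,\qquad \check g_{L-j}(x)=\frac{g_s(y)}{\theta},\qquad F_{L-j}(x)=\frac{G_s(y)-w}{\theta}.
\]
In these coordinates one round sends $x$ to $x-\log\check g_i(x)+\log\zeta+\gamma$, as in Lemma \ref{lem:barrier}. Also $F_L(0)=0$. We obtain a contradiction by checking \eqref{eq:hyp1} and \eqref{eq:hyp2} for $\check g_i$ and $F_i$.

Our supposition says that $b_s\ge b_t+j/\kappa+\gamma j-\log((m+j)!/m!)$. Insert this in \eqref{eq:cone}, and use $b_t=y_t(w)-m\log(w-u)$ and $\sum_{i\le j}\log(1+i/m)\le1$. The result is
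\be\label{eq:scaled}
m+F_{L-j}(x)\ \le\ m\exp\left(\frac{x+1-j/\kappa}{m+j}\right).
\ee
As $m\ge\kappa^{50}$ and $j\le\kappa^{20}$, Taylor's formula gives \eqref{eq:hyp2} with an absolute $C_0$.

Let $x_i$ be the position of the $u$-quantile in the new coordinates, so that $F_i(x_i)=-m$ and $x_L<0$. By \eqref{eq:unit} and \eqref{eq:scaled},
\be\label{eq:right}
\check g_i(x)\ \le\ 6k\,e^{x_+/n}\qquad\text{for }x\ge x_i.
\ee
So \eqref{eq:speed} gives $x_{i+1}\ge x_i-(x_i)_+/n-C\log k$. Working backward from $x_L<0$, we get $x_i\le CL\log k\le n$ for all $i$. Now \eqref{eq:env} and \eqref{eq:right} give $\check g_i(x)\le k^5e^{|x|/n}$ for all $x$. This implies \eqref{eq:hyp1}, and \eqref{eq:step3} follows.

\emph{Step 4: integration in $u$.} For typical $u$, induction with \eqref{eq:step3}, together with \eqref{eq:step1} for the first $L$ rounds, gives $h_0\le h_{k-n}+k/\kappa+CL\log k$. For all other $u$, \eqref{eq:step1} gives $h_0\le h_{k-n}+Ck\log k$. Hence
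\[
\int_0^1P_k\,du\ \le\ \int_0^1h_{k-n}\,du+C\kappa^{51}.
\]
For $s=k-n$, take $w=G_s(y_s(u)+1)$ in the definition of $b_s$. By \eqref{eq:unit},
\[
h_{s}\ \le\ y_s(u)-n\log g_s(y_s(u))+Cn\log n.
\]
The integral of the right side is $\mu_{k-n}+nH_{k-n}+Cn\log n$. By \eqref{eq:H} the entropies are non-decreasing, so $\mu_{k-n}+nH_{k-n}\le\mu_k+\gamma n$. Since $n\log n\le C\kappa^{51}$, we are done.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
As $\mu_k=\int_0^1y_k\,du$, Lemma \ref{lem:upper} and Proposition \ref{prop:lower} show that for a regular orbit
\be\label{eq:L1}
\int_0^1|y_k-P_k|\,du\ \le\ Ck^{51/52}.
\ee
This is \eqref{eq:HL} for step functions $f$. For general $f$, take step densities converging to $f$ in $L^1$. By \eqref{eq:lip}, their quantile functions $y_2$ and $y_{k+2}$ converge locally uniformly on $(0,1)$ to those of $f$. For fixed $u$ the minimizers $w$ stay in a compact subset of $(u,1)$, because the quantile functions are increasing and $y_2(1-)=\infty$. So the minima converge, and Fatou's lemma gives \eqref{eq:HL}.

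For each $u$, the minimum in \eqref{eq:HL} divided by $k$ tends to $-\log(1-u)$. By Stirling's formula, $y_k(u)/k-\log k+1+\gamma\to-\log(1-u)$ in measure. Thus $e^{1+\gamma}Z_k^{1/k}/k$ converges in law to $1/(1-U)$, and \eqref{eq:pareto} follows from Lemma \ref{lem:lln}.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:mant}}\label{sec:main}

Let $\beta=\log B$ and $\omega(\xi)=(1-i\xi)\Gamma(1+i\xi)$. Then
\be\label{eq:omega}
|\omega(\xi)|^2\ =\ (1+\xi^2)\frac{\pi\xi}{\sinh\pi\xi}\ =\ \prod_{j\ge2}\left(1+\frac{\xi^2}{j^2}\right)^{-1}.
\ee
So $|\omega|$ decays exponentially, and its largest value at a non-zero multiple of $2\pi/\beta$ is $\rho_B<1$. In Appendix \ref{app:fourier} we show that the entropy increments control the digits.

\begin{prop}\label{prop:fourier}
For a regular orbit and $k\ge1$,
\[
\delta_k\ \le\ C_B\Big(\rho_B^k+\sum_{j=1}^{k-1}j^C\rho_B^{\,j}\,D_{k-1-j}\Big).
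\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:lln} with $S_N=\{z:M_B(z/N^k)\le s\}$. This set corresponds to an arc of length $\log_Bs$ modulo $1$, so $\Prob(Z_k\in S_N)$ is within $\delta_k(f)$ of $\log_Bs$. Using a countable dense set of $s$ and monotonicity gives \eqref{eq:sample}.

The Fourier coefficients of $p_k$ depend continuously on $f\in L^1$ by \eqref{eq:lip}, and the $j$th is bounded by $|\Gamma(1+2\pi ij/\beta)|$. Thus $\delta_k(f)$ is continuous in $f$. It therefore suffices to prove \eqref{eq:rates} for step functions, and hence for regular orbits.

By \eqref{eq:P}, $P_k(u)-\log k!$ is a minimum of affine functions of $k$. So for integers $1\le t\le k/2$,
\[
P_{k+t}(u)-2P_k(u)+P_{k-t}(u)\ \le\ \log\frac{(k+t)!\,(k-t)!}{(k!)^2}\ \le\ \frac{Ct^2}k.
\]
Integrate in $u$, and use \eqref{eq:L1} and \eqref{eq:H}. For large $k$ we get
\be
\sum_{|i|<t}(t-|i|)\,D_{k+i-1}\ =\ \mu_{k+t}-2\mu_k+\mu_{k-t}\ \le\ C\left(\frac{t^2}k+k^{51/52}\right).
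\ee
All terms on the left are non-negative. Choosing $t=\lfloor k^{103/104}/2\rfloor$ and keeping only $i=0$ gives $D_{k-1}\le Ck^{-1/104}$. Choosing $t=\lfloor k/2\rfloor$ gives $\sum_{|i|\le k/4}D_{k+i-1}\le C$, and hence $\sum_{k/4\le j\le2k}D_j\le C$. As $D_j\le C$ for all $j$, both bounds extend to small $k$. Inserting them in Proposition \ref{prop:fourier}, where the terms with $j>k/2$ are exponentially small, gives \eqref{eq:rates}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mant}]
In this proof $g_k$ denotes a $\beta$-periodic function with integral $1$ over a period. Let $g_1$ be the density of $\log Z_1$ modulo $\beta$. Let $g_{k+1}$ be the density modulo $\beta$ of $Y^+=Y-\log g_k(Y)+\log\zeta$, where $Y$ has density $g_k$ on $[0,\beta)$. This rule commutes with translations. Put $v_k=\beta g_k-1$.

Taking mantissas does not increase the distance used in Lemma \ref{lem:lln}. Along any subsequence on which $\log N$ converges modulo $\beta$, the proof of that lemma shows inductively that $A_k$ follows the mantissa density corresponding to a translate of $g_k$. So the limiting expected digit frequencies are within $\sup|v_k|$ of Benford's, and the bounded differences inequality applies as before. It is thus enough to show that $\sup|v_k|\le C_B\rho_B^k$.

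Viewed on the whole line, $g_{k+1}$ is the image of the infinite measure $g_k(y)\,dy$ under one round. The proofs of Lemmas \ref{lem:reg} and \ref{lem:ent} apply to this measure, so $g_k$ is regular for $k\ge2$, and \eqref{eq:key} and \eqref{eq:coer} hold. Translating $Y$ by $\beta$ translates $Y^+$ by $\beta$ and leaves $V$ unchanged. Hence $V$ is still uniform when $Y$ is restricted to one period. With $E_k=\int_0^\beta g_k\log(\beta g_k)\ge0$ and $D_k=\int_0^\beta g_kK_k$, the logarithm of \eqref{eq:key} gives $E_{k+1}=E_k-D_k$ for $k\ge2$.

Regularity implies $e^{-\beta}\le\beta g_k\le e^\beta$. By \eqref{eq:coer} and Poincar\'e's inequality on the circle,
\[
E_k\ \le\ \frac1\beta\int_0^\beta v_k^2\ \le\ C_BD_k\ \le\ C_BE_k.
\]
As $E_2\le\beta$, it follows that $E_k$ and $\int_0^\beta v_k^2$ decay geometrically, uniformly in $f$.

Let $\hat g_k(\xi)=\int_0^\beta e^{i\xi y}g_k(y)\,dy$, and let $\sigma_k$ be the sum of $|\hat g_k(\xi)|$ over the non-zero multiples $\xi$ of $2\pi/\beta$. Then $\sup|v_k|\le\sigma_k\le C_B$. Expanding $(1+v_k)^{1-i\xi}$ to second order gives
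\begin{align*}
\hat g_{k+1}(\xi)\ &=\ \Gamma(1+i\xi)\int_0^\beta e^{i\xi y}g_k(y)^{1-i\xi}\,dy\\
&=\ \beta^{i\xi}\omega(\xi)\,\hat g_k(\xi)+O_B\Big((1+\xi^2)|\Gamma(1+i\xi)|\int_0^\beta v_k^2\Big).
\end{align*}
So $\sigma_{k+1}\le\rho_B\sigma_k+C_B\int_0^\beta v_k^2$. This shows first that $\sum_k\sigma_k\le C_B$. It also shows that $\sigma_{k+1}\le\rho_B\sigma_k(1+C_B\sigma_k)$, and therefore $\sigma_k\le C_B\rho_B^k$.

Finally, suppose that $M_B(c\,\zeta/f(X))$ has the law of $X$. Then every $g_k$ is a translate of the periodized density of $\log X$, which must therefore be constant. Conversely, if $X$ is Benford then $\zeta/f(X)=\beta\zeta X$ is an independent multiple of $X$, and so is Benford.
\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:fourier}}\label{app:fourier}

The Fourier coefficients of $g_s$ do not satisfy a closed recursion, so we enlarge the family. For real $\xi$ and $\tau$ let
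\[
A_s(\xi,\tau)\ =\ \frac1{1-i\tau}\int e^{i\xi y}g_s(y)^{1-i\tau}\,dy.
\]
We write $O^*$ for bounds whose constant is at most $C(1+|\xi|+|\tau|)^C$. We claim that
\be\label{eq:rec}
A_{s+1}(\xi,\tau)\ =\ \omega(\xi)\,A_s(\xi,\tau+\xi)+O^*(D_s),
\ee
with no error when $\tau=0$. Granting this, iterate from $\tau=0$ and use $|A_0|\le1$ to get
\[
|A_k(\xi,0)|\ \le\ |\omega(\xi)|^k+C\sum_{j=1}^{k-1}|\omega(\xi)|^j(1+j|\xi|)^CD_{k-1-j}.
\]
The values $A_k(\xi,0)$ for $\xi\in(2\pi/\beta)\Z$ are the Fourier coefficients of $p_k$. Summing over $\xi\ne0$ with the help of \eqref{eq:omega} proves the proposition.

The case $\tau=0$ of \eqref{eq:rec} follows at once from $\E\zeta^{i\xi}=\Gamma(1+i\xi)$. In general, put $g=g_s$, $\sigma=\tau+\xi$ and $\phi(t)=t^{i\xi}e^{i\tau t}$. Since $\E V^{-i\tau}=1/(1-i\tau)$ and $V$ is independent of $Y^+$, \eqref{eq:key} gives
\[
A_{s+1}(\xi,\tau)=\E\left[e^{i\xi Y^+}(Vg^+(Y^+))^{-i\tau}\right]=\E\left[e^{i\xi Y}g(Y)^{-i\sigma}\phi(\zeta)\Lambda_Y(\zeta)^{-i\tau}\right].
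\]
For all $\Lambda>0$ we have $\Lambda^{-i\tau}=1-i\tau(\Lambda-1)+O^*(\Lambda-1-\log\Lambda)$. For $\Lambda=\Lambda_y(\zeta)$, the mean of $\Lambda-1-\log\Lambda$ is $K(y)$. Let
\[
\Psi(\theta)\ =\ \E\,\phi(\zeta_2\theta)\ =\ \Gamma(2+i\xi)\,\theta^{i\xi}(1-i\tau\theta)^{-2-i\xi}.
\]
As $\Lambda_y$ is the likelihood ratio of $\zeta_2\Theta_y$ with respect to $\zeta_2U$, we obtain
\be\label{eq:rec2}
A_{s+1}(\xi,\tau)=\int e^{i\xi y}g(y)^{1-i\sigma}\,\E\big[\Psi(U)-i\tau(\Psi(\Theta_y)-\Psi(U))\big]\,dy+O^*(D_s).
\ee

Write $\Theta_y=Ue^r$, where $r=\log g(y)-\log g(y-h)$ and $h=-\log U$. The first two derivatives of $\Psi$ with respect to $\log\theta$ are $O^*(1)$ on $(0,1]$. Hence
\be\label{eq:Psi}
\Psi(\Theta_y)-\Psi(U)\ =\ U\Psi'(U)\,\frac{1-e^{-(1-i\sigma)r}}{1-i\sigma}+O^*\big(r^2\max(1,e^{-r})\big).
\ee
Since $|r|\le h$, we have
\[
g(y)\,r^2\max(1,e^{-r})\ \le\ C(1+h)^2\left(\sqrt{g(y)}-\sqrt{g(y-h)}\right)^2.
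\]
By \eqref{eq:coer}, both $\sqrt g-\sqrt{\tilde g}$ and $(\sqrt{\tilde g})'$ have $L^2$ norm at most $C\sqrt{D_s}$. So the integral in $y$ of the right side is at most $C(1+h)^4D_s$, and the error in \eqref{eq:Psi} contributes $O^*(D_s)$ to \eqref{eq:rec2}.

In the main term, $g(y)^{1-i\sigma}e^{-(1-i\sigma)r}=g(y-h)^{1-i\sigma}$, and shifting $y$ produces the factor $U^{-i\xi}$. The main term is therefore $A_s(\xi,\sigma)$ times
\[
(1-i\sigma)\int_0^1\Psi\,d\theta-i\tau\int_0^1(\theta-\theta^{1-i\xi})\Psi'\,d\theta\ =\ (1-i\xi)\int_0^1(1-i\tau\theta^{-i\xi})\Psi\,d\theta,
\]
where we integrated by parts. Finally,
\[
\int_0^1\Psi\,d\theta=\E\phi(\zeta)=\frac{\Gamma(1+i\xi)}{(1-i\tau)^{1+i\xi}},\qquad i\tau\int_0^1\theta^{-i\xi}\Psi\,d\theta=\frac{\Gamma(1+i\xi)}{(1-i\tau)^{1+i\xi}}-\Gamma(1+i\xi).
\]
So the factor equals $\omega(\xi)$, which proves \eqref{eq:rec}. \hfill$\Box$

\section{Proof of Lemma \ref{lem:barrier}}\label{app:barrier}

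Here constants may depend on $C_0$, and $\tO$ allows in addition a fixed power of $\log\kappa$. A quantity is \emph{negligible} if it is $O(\kappa^{-A})$ for every $A$. Set
\[
\ell=\kappa^6,\qquad\lambda=\kappa^{-18},\qquad\chi(x)=\frac{e^{-|x|/\ell}}{2\ell},\qquad\psi(x)=\exp(-|x|/\kappa^{24}),
\]
and note that $\lambda/\ell=\lambda^2\ell^2=\kappa^{-24}$. A bar denotes convolution with $\chi$. Unless we say otherwise, $x$ is restricted to $|x|\le\kappa^{25}$, and so are integrals in $x$.

We study one round. We drop the index $i$, and a superscript $+$ now refers to the index $i+1$. Thus $Y^+=Y+\delta$ with $\delta=\log\zeta+\gamma-\log g(Y)$; the translation by $\gamma$ does not affect \eqref{eq:key}. Put
\[
a=\ov g,\qquad b=\ov{g\log g},\qquad c=\ov{g\log^2g},\qquad\eta=b-a+1,\qquad\cD=\ov{gK}.
\]
Then $\eta\ge0$, since $g\log g-g+1\ge0$. Also $b^2\le ac$ and $0\le\cD\le Ca$.

\emph{Step 1: local balance laws.} By \eqref{eq:hyp1}, the points $|y|>3\kappa^{25}$ contribute negligibly to the averages below, while $g\le\kappa^{261}$ at the other points. So $a\le\kappa^{262}$, and
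\be\label{eq:mom}
c\ \le\ C(a+1)\log^2\kappa,\qquad\ov{g\,(1+|\log g|)^3e^{|\log g|/\ell}}\ =\ \tO(a+1).
\ee
In particular $b$ and $\eta$ are $\tO(a+1)$. Let $\Phi$ be the distribution function of $\chi$. For all $z$,
\[
|\chi(z+\delta)-\chi(z)|\le\frac{|\delta|e^{|\delta|/\ell}}\ell\chi(z),\qquad|\Phi(z+\delta)-\Phi(z)-\delta\chi(z)|\le\frac{\delta^2e^{|\delta|/\ell}}\ell\chi(z).
\]
We have $\ov F{}^+-\ov F=-\E[\Phi(Y^+-x)-\Phi(Y-x)]$ and $a^+-a=\E[\chi(Y^+-x)-\chi(Y-x)]$. Since $\E[\delta\mid Y]=-\log g(Y)$, \eqref{eq:mom} gives
\be\label{eq:mass}
\ov F{}^+-\ov F\ =\ b+\tO\left(\frac{a+1}\ell\right),\qquad a^+-a\ =\ \tO\left(\frac{a+1}\ell\right).
\ee

For the entropy, use \eqref{eq:key} to write
\[
\Xi\ :=\ \log(Vg^+(Y^+))\ =\ \log g(Y)-\zeta+\log\Lambda_Y(\zeta).
\]
The first expression gives $\E[\Xi\mid Y^+]=\log g^+(Y^+)-1$, and the second gives $\E[\Xi\mid Y]=\log g(Y)-1-K(Y)$. Hence we have the exact identity
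\be\label{eq:balance}
\eta^+-\eta\ =\ -J'-\cD,\qquad J(x):=1+\E\big[(\Phi(Y^+-x)-\Phi(Y-x))\,\Xi\big].
\ee
Since $\E[\zeta(\log\zeta+\gamma)]=1$,
\[
\E[\delta\,\Xi\mid Y=y]\ =\ -\log^2g(y)+\log g(y)-1+\E[\delta\log\Lambda_y(\zeta)\mid Y=y].
\]
Split the last expectation according to whether $|\log\zeta|\le10\log\kappa$. By \eqref{eq:Lambda}, it is $O\big((|\log g(y)|+\log\kappa)\sqrt{K(y)}+1/\ell\big)$. Where $g<\ell^{-2}$ we have $g|\log g|=O(1/\ell)$, and where $\ell^{-2}\le g\le\kappa^{261}$ we have $|\log g|=\tO(1)$. As $\ov{g\sqrt K}\le\sqrt{a\cD}$, the expansion of $\Phi$ yields
\be\label{eq:flux}
J\ =\ \eta-c+\tO\left(\sqrt{a\cD}+\frac{a+1}\ell\right).
\ee
In particular $J=\tO(a+1)$.

\emph{Step 2: the weight.} Let $W=\exp(\lambda(\ov F-x))$, so that $W'=\lambda(a-1)W$. By \eqref{eq:hyp1} and \eqref{eq:hyp2},
\be\label{eq:W}
W_i(x)\ \le\ 2\exp(-\lambda(L-i)/\kappa)\qquad\text{for }|x|\le2\kappa^{25}.
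\ee
Since $a(x+h)\ge e^{-|h|/\ell}a(x)$, we have $\ov F(x+\ell)-\ov F(x)\ge\ell a(x)/2$. Together with $W(x+\ell)\le2$, this gives
\[
\lambda(a+1)\ \le\ C(1+|\log W|)/\ell.
\]
By \eqref{eq:mass}, it follows that $\log W^+-\log W=\tO((1+|\log W|)/\ell)$. So where $\log W<-\log^2\kappa$, both $W$ and $W^+$ are negligible. All other factors in the integrals below are polynomially bounded in $\kappa$, so such points contribute negligibly. At the remaining points $\lambda(a+1)=\tO(1/\ell)$, and \eqref{eq:mass} gives
\be\label{eq:Wplus}
\frac{W^+}W=1+\lambda b+\tO\left(\frac{\lambda(a+1)}\ell\right),\qquad\frac{(\psi W^+)'}{\psi W}=\lambda(a-1)+\tO\left(\frac{\lambda(a+1)}\ell\right).
\ee
Here we used $|\psi'|=(\lambda/\ell)\psi$. We now follow the two integrals
\[
M=\int\psi W\,dx,\qquad R=\int\psi W\eta\,dx,
\]
omitting negligible terms. These include all boundary terms, as $\psi(\pm\kappa^{25})=e^{-\kappa}$.

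\emph{Step 3: the growth of $M$.} Integration by parts gives
\[
\lambda\int\psi W(a-1)\ =\ -\int\psi'W\ \le\ \kappa^{-24}M.
\]
In particular $\int\psi Wa\le2M$. Since $b=\eta+(a-1)$, \eqref{eq:Wplus} gives
\be\label{eq:M}
M^+-M\ \le\ \kappa^{-18}R+\tO(\kappa^{-24})M.
\ee

\emph{Step 4: the growth of $R$.} By \eqref{eq:balance},
\[
R^+-R\ =\ \int\big(\psi(W^+-W)\eta+(\psi W^+)'J-\psi W^+\cD\big)\,dx.
\]
By \eqref{eq:flux} and \eqref{eq:Wplus}, the integrand divided by $\psi W$ is at most
\[
\lambda\big(b\eta+(a-1)(\eta-c)\big)-\frac\cD2+\tO\left(\lambda(a+1)\sqrt{a\cD}+\frac{\lambda(a+1)^2}\ell\right).
\]
The essential cancellation is
\[
b\eta+(a-1)(\eta-c)\ =\ (b^2-ac)+c-(a-1)^2\ \le\ c-(a-1)^2.
\]
The error containing $\sqrt{a\cD}$ is at most $\cD/4+\tO(\lambda^2(a+1)^3)$, and $\lambda(a+1)=\tO(1/\ell)$. So the integrand divided by $\psi W$ is at most
\be\label{eq:integrand}
\lambda\big(c-(a-1)^2\big)-\frac\cD4+\tO\left(\frac{\lambda(a+1)^2}\ell\right).
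\ee

If $a\ge\log^3\kappa$, then $c-(a-1)^2\le-a^2/2$ by \eqref{eq:mom}, and \eqref{eq:integrand} is negative.

Suppose instead that $a<\log^3\kappa$. Let $\varphi(t)=t\log^2t$, and recall that $\varphi(t)\le(t-1)^2$ for all $t>0$. On $(0,\kappa^{261}]$ we have $|\varphi(t)-\varphi(t')|=\tO(|t-t'|+1/\ell)$. Thus
\[
c-(a-1)^2\ \le\ \ov{\varphi(g)}-\varphi(a)\ \le\ \tO\left(\int\chi(y-x)\,|g(y)-a(x)|\,dy+\frac1\ell\right).
\]
The last integral is at most twice the same integral with $\tilde g(x)$ in place of $a(x)$. The mass of $\chi$ beyond a point $z$, on the side away from $0$, is $\ell\chi(z)$. So by \eqref{eq:coer} the integral is at most
\[
2\,\ov{|g-\tilde g|}+2\ell\,\ov{|\tilde g'|}\ \le\ C\ell\sqrt{a\cD}.
\]
Hence \eqref{eq:integrand} is at most $\tO(\lambda\ell\sqrt\cD+\lambda/\ell)-\cD/4$, which is at most $\tO(\lambda^2\ell^2+\lambda/\ell)$. Combining the two cases,
\be\label{eq:R}
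R^+-R\ \le\ \tO(\kappa^{-24})M.
\ee

\emph{Step 5: conclusion.} Let $S=M+\kappa^3R$. By \eqref{eq:M} and \eqref{eq:R}, $S^+\le(1+\tO(\kappa^{-21}))S$ up to a negligible term. There are $L\le\kappa^{20}$ rounds, so $S_L\le2S_0$ up to a negligible term. By \eqref{eq:W} we have $W_0=O(e^{-\kappa})$. Thus $S_0$ is negligible, and so is $M_L\le S_L$.

Suppose that $F_L(0)\ge0$. Then $F_L\ge0$ on $[0,\infty)$, and \eqref{eq:hyp1} gives $\ov F_L\ge-1$ on $[\kappa^7,\kappa^7+1]$. On this interval $\psi W_L\ge1/2$, so $M_L\ge1/2$. This is a contradiction for large $\kappa$, and therefore $F_L(0)<0$. \hfill$\Box$

\end{document}
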